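# Universal Online Estimators for Sums of Piecewise Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider regression with bounded responses and an arbitrary unknown marginal on $[0,1]^d$. The benchmark is the best sum of $N$ polynomial pieces supported on arbitrary, possibly overlapping, axis-parallel boxes. The dimension and the degree are fixed, and the coefficients are at most quasi-polynomial in the sample size $m$. For every $\varepsilon>0$ we construct a randomized estimator whose squared error is, with high probability, $O(m^\varepsilon)$ times the best balance between the squared $N$-term error and $N/m$. It is built in $O(m^{1+\varepsilon})$ operations of exact real arithmetic. It can be evaluated at a point, or updated with a new observation, in $O(m^\varepsilon)$ operations. The same holds for every uniformly bounded dictionary of bounded overlap, with no condition on its Gram matrix. The estimator is not itself an $N$-term sum, and the constants are very large.

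**Key Words:** Distribution-free regression, best $N$-term approximation, thresholding, online algorithms, rates in probability

**AMS Subject Classification:** 62G08, 41A25, 68Q32

## 1 Introduction

Binev, Cohen, Dahmen and DeVore [5] ask three things of a regression estimator. It should be cheap enough to follow a data stream, it should attain the best rate without knowing the prior class, and it should do so with high probability.

Their adaptive partitioning schemes rely on the disjointness of cells, which makes the error additive and the local atoms orthogonal for every marginal. Disjointness also limits the power of approximation. For Lebesgue measure, piecewise constants on a partition into $N$ boxes approximate $x_1+\dots+x_d$ only to order $N^{-1/d}$, while sums of $N$ overlapping boxes reach order $N^{-1}$. Additive models, tree ensembles and sparse grids all use such sums. But under an arbitrary marginal their terms can be nearly linearly dependent. We show that the three requirements can still be met, up to a factor $m^\varepsilon$.

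Let $\rho$ be a probability measure on $X\times[-M,M]$ with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y|x)$. We observe $m$ independent samples $\mathbf z=((x_i,y_i))_{i\le m}$, and $M$ is known. For $X=[0,1]^d$, let $\Sigma_N(B)$ consist of the functions

$$g=\sum_{j=1}^N p_j\chi_{I_j},$$

where the $I_j$ are arbitrary products of intervals and the $p_j$ are polynomials of degree at most $K$ with monomial coefficients bounded by $MB$. Put

$$\sigma_N(f;B):=\inf_{g\in\Sigma_N(B)}\|f-g\|_{L_2(\rho_X)}.$$

We charge unit cost for arithmetic on real numbers (including square roots and rounding), comparisons, memory access, and drawing a uniform or Gaussian number.

**Theorem 1.1** *Fix $d$, $K$, $a\ge1$ and $\varepsilon>0$, and let $B:=\exp((\log m)^a)$. There is a randomized estimator $f_{\mathbf z}$ with the following properties, where $C=C(d,K,a,\varepsilon)$.*

*(i) It is built in $Cm^{1+\varepsilon}$ operations and can then be evaluated at any point in $Cm^\varepsilon$ operations. On a data stream it can be maintained with $Cm^\varepsilon$ operations at the $m$-th arrival.*

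*(ii) For every $\rho$, with probability at least $1-Ce^{-(\log m)^2/C}$,*

$$\|f_\rho-f_{\mathbf z}\|^2_{L_2(\rho_X)}\le Cm^\varepsilon\inf_{N\ge1}\Big\{\sigma_N(f_\rho;B)^2+\frac{M^2N}{m}\Big\}.\tag{1.1}$$

In particular, take $a=2$ and suppose that $f_\rho$ is approximated to order $N^{-s}$ by $N$-term sums whose coefficients grow polynomially in $N$. Then the squared error is $O(m^{\varepsilon-2s/(2s+1)})$ with probability $1-O(m^{-\beta})$ for every $\beta$, and the algorithm does not use $s$. The term $M^2N/m$ is the usual minimax lower bound, already for $N\le m$ known disjoint boxes. Thus, up to the factor $m^\varepsilon$, the risk is optimal and the cost is that of reading the data.

In §2 we discuss earlier work and state a more general theorem. In §3 we extract large subsets of the data on which several partitions interact regularly. In §4 we construct local atoms on these subsets. The estimator is built from them in §5, and §6 lists open problems.

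## 2 Background and a General Formulation

### 2.1 Some Known Results

For a single partition, thresholding gives nearly optimal rates in probability for piecewise constants [6], and for higher degrees under a regularity condition on $\rho_X$, called Assumption A in [5]. On lattices, dynamic programming gives oracle inequalities over recursive partitions [10].

For overlapping terms, greedy algorithms work for every marginal, but their general guarantee for the squared error stops at about $m^{-1/2}$ [4]. Least squares under a bound on the Hardy–Krause variation gives about $m^{-2/3}$ on lattices [12].

The rate $N/m$ leads to ill-conditioned sparse regression. For general designs there are computational obstructions, both when the output must be sparse [20] and when it need not be [8]. The closest positive results are those of Kelner, Koehler, Meka and Rohatgi, for Gaussian designs with small treewidth [16] or few outlying eigenvalues [17]. Chandrasekaran, Meka and Stavropoulos [9] allow any design, with a random support and a polynomial dependence on $N$. None of these works gives (1.1).

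Almost linear cost is a separate difficulty. Even with the right terms known, their least squares fit is a sparse linear system. Kyng and Zhang [18] show that nearly linear solvers for least squares problems with a few entries per row would give such solvers for general systems. We use such solvers only on subsets of the data where they provably converge fast.

The plan of changing the dictionary and iterating a weak estimate follows [17]. Section 3 uses the evolving sets of [19, 1], in the spirit of the graph decompositions of [2]. The determinant argument in §4.4 adapts the outlier removal of [11].

### 2.2 Layered Dictionaries

A *layer* on a measurable space $X$ consists of a label map $\ell_i$ with countable range and a weight $\varphi_i:X\to[-1,1]$. Given $r$ layers with disjoint label sets and a vector $w$ indexed by the labels, put

$$Aw(x):=\sum_{i=1}^r\varphi_i(x)\,w_{\ell_i(x)}.$$

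This covers every countable dictionary of functions bounded by one, at most $r$ of which are nonzero at any point. Indeed, let layer $i$ record the $i$-th function that does not vanish at $x$. This multiplies the number of terms by at most $r$.

**Theorem 2.1** *Fix $r$, $a\ge1$ and $\varepsilon>0$, and let $B:=\exp((\log m)^a)$. Suppose that the labels and weights of a point can be found in $O(\log m)$ operations. There is a randomized estimator, built in $Cm^{1+\varepsilon}$ and evaluated in $Cm^\varepsilon$ operations, such that for every $\rho$ on $X\times[-M,M]$, with probability at least $1-Ce^{-(\log m)^2/C}$,*

$$\|f_\rho-f_{\mathbf z}\|^2_{L_2(\rho_X)}\le Cm^\varepsilon\inf_{N,w}\Big\{\int\min\{(f_\rho-Aw)^2,M^2\}\,d\rho_X+\frac{M^2N}{m}\Big\}.$$

*The infimum is over $N\ge1$ and all $w$ with at most $N$ nonzero entries, each bounded by $MB$. Here $C=C(r,a,\varepsilon)$.*

### 2.3 Conventions

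We take $M=1$, $\varepsilon$ small and $m$ large. Constants may depend on the fixed parameters, except that in $C\delta$ and $O(\delta)$ they depend only on $r$.

A quantity is *moderate* if it is at most $\exp((\log\log m)^C)$. This class is closed under products and under powers of order $\log\log m$, and its members are eventually below $m^\varepsilon$. All moderate bounds below are explicit, so the algorithm can use them.

"With high probability" (w.h.p.) means with conditional failure probability at most $e^{-(\log m)^2/C}$, given the past. We use polynomially many such events. A subroutine that exceeds its stated cost is aborted with zero output.

The letters $E,F$ denote sets of at most $m$ data points, counted with multiplicity. Let $\mathcal H_F:=\ell_2(F;\mathbb R^{r+1})$, with scalar functions placed in the first component. We write $\|\cdot\|$ for its norm and for operator norms, and $\mathbf 1_Z$ for an indicator or multiplication by it. With $\zeta:=(m^2B)^{-1}$, define

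$$\tilde Aw(x):=\big(Aw(x),\zeta w_{\ell_1(x)},\dots,\zeta w_{\ell_r(x)}\big).$$

The added components make $\tilde A$ injective on the labels occurring in $F$. Their total norm is at most one when the entries of $w$ are $O(B)$.

## 3 Mixing Subsets of the Data

Write $[r]=\{1,\dots,r\}$. A *cell structure* on $F$ assigns to each $T\subset[r]$ a partition of $F$ into *$T$-cells*, such that:

- the $\emptyset$-cells are single points;
- the $\{i\}$-cells are the level sets of $\ell_i$;
- the $W$-cells refine the $T$-cells when $W\subset T$.

Subsets inherit the structure by restriction. Let $D_T$ be the largest size of a $T$-cell and $J_T$ the matrix that averages over $T$-cells. We call $F$ *mixing* if, for some $k=O(\log\log m)$ and moderate $\kappa$,

$$(J_WJ_{W'}J_W)^k(x,x')\le\kappa/D_{W\cup W'}\qquad\text{for all }W,W',x,x'.\tag{3.1}$$

The case $W=W'=T$ says that every $T$-cell has at least $D_T/\kappa$ points. It follows that (3.1) need only be checked for nonempty $W,W'$. If a subset keeps either none or at least half of each cell, it is mixing with constant $8^k\kappa$.

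Let $c$ be a $(W\cup W')$-cell and $G\subset c$. If an operator $L$ on $\mathcal H_c$ has a matrix-valued kernel with $\|L(x,x')\|\le\mathbf 1_G(x)(J_WJ_{W'})(x,x')$, then expanding the trace and using (3.1) gives

$$\operatorname{tr}(LL^*)^k\le(r+1)\kappa|G|/|c|.\tag{3.2}$$

For scalar kernels the factor $r+1$ is absent.

### 3.1 Finding a Mixing Subset

**Proposition 3.1** *In $m^\varepsilon|E|$ operations one finds, w.h.p., a mixing subset of $E$ with at least $\frac12m^{-\varepsilon/2}|E|$ points.*

**Proof:** Call two points *$T$-neighbors* if they share a label in a layer $i\in T$. For $F\subset E$, take as $T$-cells the connected components of this relation in $F$. With $\gamma:=2^{-r-1}\varepsilon$, put

$$\operatorname{pot}(F):=|F|\prod_TD_T(F)^{-\gamma}.$$

Starting from $E$, we replace $F$ whenever the search below finds a subset with at least twice the potential. This happens at most $\log_2m$ times, and always $|F|\ge\operatorname{pot}(E)\ge m^{-\varepsilon/2}|E|$.

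*The search.* Fix nonempty $W,W'$, and let $T=W\cup W'$ and $D=D_T(F)$. Put $W_t=W$ for odd $t$ and $W_t=W'$ for even $t$. For each $v\in F$, independently, define

$$S_0^v=\{v\},\qquad S_t^v=\{x:(J_{W_t}\mathbf 1_{S^v_{t-1}})(x)\ge\tau^v_t\},$$

with independent thresholds $\tau_t^v$ uniform on $(0,1]$. We stop at an odd time $k_0=O(\log\log m)$ with $(1-\gamma/4)^{1-k_0}>\log_2m$.

The size $|S_t^v|$ is a martingale, and $\mathbb P\{x\in S_t^v\}=(J_{W_t}\cdots J_{W_1})(x,v)$ is a doubly stochastic matrix. By Chernoff's bound, w.h.p. each point lies in at most $\log^2m$ sets at each time. Hence all the runs together cost a moderate multiple of $|F|$.

For $1\le t<k_0$ let $G_t^v:=S_t^v\cap S_{t+1}^v$. Then $|G_t^v|\ge\tau_{t+1}^v|S_{t+1}^v|$, and all $T$-neighbors of $G_t^v$ lie in $S_t^v\cup S_{t+1}^v$.

Fix $t$ and a power of two $g\in[1,2m]$, and activate each $v$ with probability $1/4$. Let $F''$ consist of the points that lie in $G_t^v$ for an active $v$ with $|G_t^v|\le g$, and in $S_t^{v'}\cup S_{t+1}^{v'}$ for no other active $v'$. Points of $F''$ coming from different $v$ are not $T$-neighbors, so $D_T(F'')\le g$. The other active runs miss a given point with probability at least $1/2$. Therefore

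$$\mathbb E|F''|\ge\tfrac18|F|\;\bar{\mathbb E}\big[|G_t|;\,|G_t|\le g\big],$$

where $\bar{\mathbb E}$ also averages over $v\in F$.

The potential doubles if $|F''|\ge2(g/D)^\gamma|F|$. This has probability at least $m^{-\gamma}$ whenever $\mathbb E|F''|\ge4(g/D)^\gamma|F|$. We make $\lceil m^\gamma\log^2m\rceil$ trials for each $W,W',t,g$. When all of them fail, w.h.p.

$$\bar{\mathbb E}\big[|G_t|;\,|G_t|\le g\big]\le64(g/D)^\gamma\qquad\text{for all real }g>0.\tag{3.3}$$

*Growth of the sets.* Put $\Phi_t(g):=\bar{\mathbb E}[|S_t|;|S_t|\le g]$. We split according to whether $|S_t|\le g$, or $\tau_{t+1}\ge u$, or neither. The martingale property, (3.3) and Markov's inequality give, respectively, the three terms in

$$\Phi_{t+1}(g')\le\Phi_t(g)+64(g'/D)^\gamma/u+ug'/g.$$

For $h\ge1$, take $g=D/h$, $g'=D/h^{1-\gamma/4}$ and $u=h^{-\gamma/2}$. The last two terms then sum to at most $65h^{-\gamma/4}$. Since $\Phi_1(g)=0$ for $g<1$, iteration gives $\Phi_{k_0}(D/h)\le65k_0h^{-\gamma/4}$ for $h\ge2$. For $1\le h<2$ this bound is trivial. With $\alpha:=\gamma/8$, integration shows that the scores

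$$s(x):=\sum_v\mathbb E\big[(D/|S^v_{k_0}|)^\alpha;\ x\in S^v_{k_0}\big]$$

have average at most $66k_0$.

*Removing exceptional points.* Each score is at least one and is the mean of a sum of independent terms in $[0,m^\alpha]$. So $\lceil m^\alpha\log^2m\rceil$ repetitions estimate all scores within a factor two, w.h.p. Delete the points whose estimate exceeds $Ck_0$ for some pair $W,W'$. For large $C$ this removes at most $|F|/4$ points. Then repeatedly delete the remainder of any cell that has kept less than a fraction $2^{-r-2}$ of its points. This removes at most $|F|/4$ more. Call the result $F'$.

Write $\mathcal J=J_{W_{k_0}}\cdots J_{W_1}=\sum_j\mathcal J_j$, where $\mathcal J_j(x,v)$ is the probability that $x\in S^v_{k_0}$ and $2^j\le|S_{k_0}^v|<2^{j+1}$. Then

$$\mathcal J_j(x,v)\le2^{-j},\qquad\sum_v\mathcal J_j(x,v)\le s(x)(2^{j+1}/D)^\alpha.$$

Give each point of a $T$-cell mass $1/D$, and put $p=1+\alpha$. It follows that $\|D\mathcal J(x,\cdot)\|_{L_p}\le Ck_0\log m$ for $x\in F'$.

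The corresponding product $\mathcal J'$ on $F'$ is symmetric, stochastic and entrywise at most $2^{(r+2)k_0}\mathcal J$. So its norm from $L_1$ to $L_p$ is moderate. Since $|\mathcal J'f|^q\le\mathcal J'|f|^q$, the same holds from $L_q$ to $L_{qp}$ for $q\ge1$. If $p^l\ge2$, then $(\mathcal J')^l$ has moderate norm from $L_1$ to $L_2$, and by symmetry $(\mathcal J')^{2l}$ has moderate norm from $L_1$ to $L_\infty$. This is (3.1) on $F'$ with $k=l(k_0-1)$. □

### 3.2 Closed Sets

A set $Z\subset F$ is *$\theta$-closed* if every cell either lies in $Z$ or has at most a fraction $\theta$ of its points in $Z$.

**Lemma 3.2** *Let $F$ be mixing, $\theta\le1/2$, and $1/\theta$ moderate. There is a monotone map $Z\mapsto\bar Z\supset Z$, computable in $O(|F|)$ operations, such that $\bar Z$ is $\theta$-closed and $|\bar Z|\le\Gamma|Z|$ with $\Gamma$ moderate.*

**Proof:** Set $\omega_0=1$, $\theta_1=\theta$ and

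$$\omega_t=2^{-r-1}\theta_t\omega_{t-1},\qquad\theta_{t+1}=\omega_t^{4k}/\kappa.$$

These sequences decrease and have moderate reciprocals for $t\le r$. Starting from $Z$, repeatedly add a $W$-cell, $W\ne\emptyset$, that is not contained in the current set but has at least a fraction $\theta_{|W|}$ in it. The result $\bar Z$ is the smallest superset admitting no such step. So it is monotone in $Z$ and independent of the order of the steps. It is computed with one counter per cell.

To bound its size, always choose $|W|$ maximal. Let $G_W$ be the union of the added $W$-cells, $n_W=|G_W|$ and $n_\emptyset=|Z|$. When a $W$-cell is added, its points already present come from $Z$ or from $W'$-cells with $W'\not\supset W$.

Suppose $W'$ and $W$ are incomparable, and let $T=W\cup W'$. By maximality, the surrounding $T$-cell $c$ has density below $\theta_{|T|}$ at that time. Let $G$ be the union of the $W'$-cells in $c$ that had been added by the last time its density was below $\theta_{|T|}$. The contribution of $W'$ inside $c$ is at most

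$$|G\cap G_W|=\langle\mathbf 1_G,J_{W'}J_W\mathbf 1_{G_W\cap c}\rangle\le(\kappa\theta_{|T|})^{1/2k}\sqrt{|G|\,|G_W\cap c|},$$

by (3.2). Summing over cells gives

$$\theta_{|W|}n_W\le\sum_{W'\subsetneq W}n_{W'}+\sum_{W'\text{ incomparable}}(\kappa\theta_{|W\cup W'|})^{1/2k}\sqrt{n_Wn_{W'}}.$$

Suppose that $\omega_{|W|}n_W$ has a positive maximum at some $W\ne\emptyset$. Each term of the first sum is then at most $2^{-r-1}\theta_{|W|}n_W$. With $u=\max(|W|,|W'|)$, each term of the second is at most $\omega_u^2\omega_u^{-1/2}n_W$, which obeys the same bound. There are fewer than $2^r$ terms, a contradiction. Hence $n_W\le|Z|/\omega_r$ for all $W$, and we take $\Gamma=2^r/\omega_r$. □

## 4 Local Atoms for Overlapping Partitions

Let $V_i\subset\mathcal H_F$ consist of the vectors $\tilde Aw$ with $w$ supported in layer $i$. Let $P_T$ be the orthogonal projector onto $U_T:=\sum_{i\in T}V_i$, with $P_\emptyset=0$. As in the Hoeffding decomposition, define the *interactions*

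$$R_T:=\sum_{W\subset T}(-1)^{|T\setminus W|}P_W,\qquad\text{so that}\qquad P_T=\sum_{W\subset T}R_W.$$

Each $R_T$ is symmetric, has range in $U_T$ and norm at most $2^{|T|}$, and acts separately on the $T$-cells.

### 4.1 A Spectral Inequality

The following lemma holds for arbitrary subspaces $V_i$ of a Euclidean space, however small the angles between their sums. It is a relative of the fact that a sum of closed subspaces is closed when the products of their projectors are compact (see [13]).

**Lemma 4.1** *Let $|T|\ge2$ and $0<\delta\le1$. Suppose that for all $W,W'\subsetneq T$ with $W\cup W'=T$, the product $R_WR_{W'}$ is within $\delta$ of an operator of rank at most $\lambda$. Then $R_T$ has at most $C\lambda\log(2/\delta)$ eigenvalues of modulus above $C\delta$, where $C=C(|T|)$. In particular, $\|R_T\|\le C\delta$ if $\lambda=0$.*

**Proof:** Fix $W'\subsetneq T$. For $W'\subset S\subset T$ we have $P_SR_{W'}=R_{W'}$. Multiply by $(-1)^{|T\setminus S|}$, sum over $S$ and expand $P_S$. This gives

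$$R_TR_{W'}=-\sum_{W\subsetneq T,\ W\cup W'=T}R_WR_{W'}.\tag{4.1}$$

Let $\Phi:\bigoplus_{S\subsetneq T}U_S\to U_T$ be the summation map, which is onto. Let $\mathcal K$ be the operator on this direct sum whose block from $U_S$ to $U_W$ is

$$-\sum_{W'\subset S,\ W\cup W'=T}R_WR_{W'}.$$

Since $u=\sum_{W'\subset S}R_{W'}u$ for $u\in U_S$, (4.1) gives $R_T\Phi=\Phi\mathcal K$. Thus $R_T|_{U_T}$ is similar to a quotient of $\mathcal K$, and its eigenvalues, with multiplicity, are among those of $\mathcal K$.

For some integer $C_0$, the singular values of $\mathcal K$ are at most $C_0$, and all but $C_0\lambda$ are at most $C_0\delta$. By Weyl's inequality, the product of the $l$ largest moduli of eigenvalues is at most the product of the $l$ largest singular values. So if $l>C_0\lambda$ eigenvalues exceed $2C_0\delta$ in modulus, then $2^l\le\delta^{-C_0\lambda}$. □

### 4.2 The Case of Flat Interactions

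From now on $F$ is mixing, $\Lambda\ge1$ is moderate, and $\delta$ is a sufficiently small constant depending on $r$. We say that $R_W$ is *$(\Lambda,\delta)$-flat* on a union of $W$-cells if there it has the form

$$R_W=L_W+E_W,\qquad\|E_W\|\le\delta,\qquad\|L_W(x,x')\|\le\Lambda J_W(x,x').$$

This plays the role of Assumption A in [5], but in §4.4 we shall enforce it. We call $\theta$ *admissible* if $1/\theta$ is moderate and

$$(r+1)\kappa\Lambda^{4k}\theta\le\delta^{2k}.$$

To describe the deletion of points, we add an index $0$ with $V_0=\mathcal H_F$. The cells of $T\cup\{0\}$ are those of $T$. Then $R_{\{0\}}=I$ is flat, and $R_{T\cup\{0\}}=-R_T$ for nonempty $T\subset[r]$.

Given $\theta$-closed sets $Z_i$, let $V_i^\circ$ consist of the elements of $V_i$ supported on the $\{i\}$-cells contained in $Z_i$. Let $R_T^\circ$ be the corresponding interactions. A $T$-cell is *full* if it lies in $\bigcap_{i\in T}Z_i$, and $\chi_T$ denotes the indicator of the union of the full $T$-cells.

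**Lemma 4.2** *Let $\theta$ be admissible, $T\subset\{0,\dots,r\}$, and $c$ a $T$-cell on which all $R_W$, $W\subsetneq T$, are $(\Lambda,\delta)$-flat. Then $\|R_T^\circ-\chi_TR_T\|\le C\delta$ on $c$.*

**Proof:** We use induction on $|T|$. The difference vanishes if $|T|\le1$ or if $c$ is full. Otherwise $|Z_i\cap c|\le\theta|c|$ for some $i\in T$.

Let $W,W'\subsetneq T$ cover $T$. Taking adjoints if necessary, assume $i\in W$. By induction,

$$R_W^\circ R_{W'}^\circ=\chi_WL_W\chi_{W'}L_{W'}+O(\delta).$$

The kernel of the first term is dominated by $\Lambda^2\mathbf 1_{Z_i}J_WJ_{W'}$, so its norm is at most $\delta$ by (3.2). Lemma 4.1 with $\lambda=0$ gives $\|R^\circ_T\|\le C\delta$. □

For a $\theta$-closed set $Z$ and $T\subset[r]$, let $U_T^Z$ consist of the vectors $\tilde Aw$ with $w$ supported on those labels of the layers in $T$ whose cells lie in $Z$. Let $\Pi$ be the orthogonal projector onto $U_T\ominus U_T^Z$.

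**Corollary 4.3** *Let $\theta$ be admissible and $\emptyset\ne T\subset[r]$. Let $c\not\subset Z$ be a $T$-cell on which all $R_W$, $W\subsetneq T$, are $(\Lambda,\delta)$-flat. Then, on $c$,*

$$\|\mathbf 1_Z(\Pi-R_T)\|\le C\delta.\tag{4.2}$$

*If $R_T$ is also $(\Lambda,\delta)$-flat on $c$, then the interaction $R_T'$ formed on $F\setminus Z$ is $(\Lambda,C\delta)$-flat on $c\setminus Z$, and on $c$*

$$\|\mathbf 1_Z\Pi f\|\le\tfrac14\|\mathbf 1_{F\setminus Z}f\|,\qquad f\in U_T.\tag{4.3}$$

**Proof:** Take all $Z_i=Z$. By Lemma 4.2, on $c$,

$$P_T-\Pi=\sum_{W\subsetneq T}\chi_WR_W+O(\delta).$$

On a $W$-cell not contained in $Z$ we have $\|\mathbf 1_ZL_W\|\le\Lambda\sqrt\theta\le\delta$. So the right side equals $\mathbf 1_Z(P_T-R_T)+O(\delta)$. Multiplying by $\mathbf 1_Z$ gives (4.2).

If $R_T$ is flat, the same estimate gives $\|\mathbf 1_Z\Pi\|\le C\delta$. Since $\Pi f=f$ off $Z$, (4.3) follows.

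Finally, take $Z_0=Z$ and $Z_i=F$ for $i\ge1$. The projector belonging to $S\cup\{0\}$ is $\mathbf 1_Z+P_S'$, where $P'_S$ is formed on $F\setminus Z$. Hence $R^\circ_{T\cup\{0\}}=R_T'-R_T$, and Lemma 4.2 bounds this by $C\delta$ on $c$. Restricting $L_T$ to $c\setminus Z$ proves the flatness of $R_T'$. □

On cells contained in $Z$ we have $\Pi=0$, so (4.3) holds there too.

### 4.3 Fast Computation

All elements of $U_T$ below are stored together with their coefficient vectors.

**Lemma 4.4** *Let $c$ be a $T$-cell on which all $R_W$, $W\subsetneq T$, are $(\Lambda,\delta)$-flat. Each of the following costs a moderate multiple of $|c|$ operations.*

*(a) Given $f\in\mathcal H_c$ and a moderate $L$, find an element of $U_T$ within $e^{-L}\|f\|$ of $P_Tf$.*

*(b) Find an orthonormal system $\Psi_{T,c}\subset U_T\cap\mathcal H_c$, of size at most a moderate $\lambda$, whose orthogonal projector $Q$ satisfies $\|(I-Q)R_T\|\le C\delta$ on $c$, w.h.p.*

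**Proof:** For $|T|=1$ the space is one-dimensional. Let $|T|\ge2$ and use induction. For a pair covering $T$ we have $R_WR_{W'}=L_WL_{W'}+O(\delta)$. By (3.2), $L_WL_{W'}$ has a moderate number of singular values above $\delta$. By Lemma 4.1, $R_T$ has at most a moderate number $\lambda_0$ of eigenvalues of modulus above $\delta'=C\delta\le1/2$.

(a) Put $H=\sum_{W\subsetneq T}P_W$. Since $H\ge P_T-R_T$, all but $\lambda_0$ eigenvalues of $H$ on $U_T$ lie in $[1/2,2^r]$. The others, denoted $\mu_j$, are at least $\zeta^2/2$. Indeed, if $u=\sum u_i$ with $u_i\in V_i$, then $\sum\|u_i\|^2\le2\zeta^{-2}\|u\|^2$, and so

$$\|u\|^2=\sum\langle P_{\{i\}}u,u_i\rangle\le\langle Hu,u\rangle^{1/2}\sqrt2\,\zeta^{-1}\|u\|.$$

As for conjugate gradients with outlying eigenvalues [3], consider

$$p(t)=1-(1-2^{-r}t)^l\prod_j(1-t/\mu_j).$$

For a moderate $l$ we have $\|p(H)-P_T\|\le e^{-L}/2$. Also $p(0)=0$, and the logarithm of the sum of the moduli of its coefficients has a moderate bound.

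By induction we can compute $u_j\in U_T$ within $e^{-L'}\|f\|$ of $H^jf$ for $1\le j\le l+\lambda_0$, with any moderate $L'$. For large $L'$ their span contains a vector within $e^{-L}\|f\|$ of $P_Tf$. Return the orthogonal projection of $f$ onto this span, which is also the projection of $P_Tf$.

(b) We use randomized subspace iteration [15]. Let $G$ be a standard Gaussian matrix with $\lambda=4\lambda_0+\lceil\log^2m\rceil$ columns in $\mathcal H_c$. Let $P$ project onto the eigenvectors of $R_T$ with eigenvalues of modulus above $\delta'$. W.h.p. $\|G\|\le m$, and $PG$ has a right inverse of norm at most one on the range of $P$.

Let $u$ be a unit vector in the span of the eigenvectors with eigenvalues of modulus above $2\delta'$. Choose $h$ with $PGh=R_T^{-l}u$ and $|h|\le(2\delta')^{-l}$. Then $\|R_T^lGh-u\|\le2^{-l}m$.

Take $l=\lceil2\log_2m\rceil$, and use (a) to approximate the columns of $R_T^lG$ by elements of $U_T$, with errors at most $(2\delta')^l/m^2$. Their span contains every such $u$ up to an error $2/m$. Let $\Psi_{T,c}$ be an orthonormal basis of this span. □

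The elements of $\Psi_{T,c}$ are our local atoms. We write $Q_T$ for the sum of the projectors $Q$ over all $T$-cells.

### 4.4 Enforcing Flatness

**Theorem 4.5** *For any fixed $\varepsilon,\delta>0$, in $m^\varepsilon|E|$ operations one finds, w.h.p., a mixing set $F\subset E$ with $|F|\ge m^{-\varepsilon}|E|$ on which all interactions are $(\Lambda,\delta)$-flat, with $\Lambda$ moderate.*

**Proof:** Start from Proposition 3.1 with $\varepsilon/2$. Suppose all interactions of order below $t$ are $(\Lambda,\delta)$-flat on $F$, which is vacuous for $t=1$. At moderate cost per point, we shall find a mixing subset of at least $|F|/4$ points on which those of order at most $t$ are $(\Lambda',C\delta)$-flat, with $\Lambda'$ moderate. Doing this $r$ times, from a small enough initial $\delta$, proves the theorem.

*The procedure.* Choose $\theta$ admissible with $8^k\kappa$ in place of $\kappa$. We maintain a set of marked points, initially empty, and its closure $Z$ from Lemma 3.2. By Corollary 4.3, the lower order interactions on $F\setminus Z$ are always $(\Lambda,C\delta)$-flat.

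In each round, for every $T$ with $|T|=t$ and every $T$-cell $c\not\subset Z$, compute the projector $Q$ of Lemma 4.4 on $c\setminus Z$. Put

$$Y=\{x\in c\setminus Z:\operatorname{tr}Q(x,x)>\lambda/(\eta|c|)\},$$

with $\eta$ chosen below. Then $|Y|\le\eta|c|$.

Let $\delta_1=C\delta$ be such that, on the sets $F\setminus Z$, the bounds in (4.2) and Lemma 4.4(b) are at most $\delta_1/2$. Let $R_T$ be formed on $F\setminus Z$. By applying it to the basis of $Q$, estimate $\|\mathbf 1_YR_T\|$ within $\delta_1$. *Flag* the cell if the estimate exceeds $4\delta_1$. On a flagged cell, $\|\mathbf 1_YR_T\|\ge3\delta_1$. On an unflagged cell,

$$R_T=\mathbf 1_{Y^c}QR_TQ\mathbf 1_{Y^c}+O(\delta),$$

so $R_T$ is $(\Lambda',C\delta)$-flat there, with $\Lambda'=\max(\Lambda,2^r\lambda/\eta)$.

Stop if the flagged cells have total size at most $\eta'|F|$, with $\eta'$ also chosen below. Otherwise mark their sets $Y$ and start a new round.

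*Each cell is flagged a moderate number of times.* Suppose $c$ is flagged in rounds with closed sets $Z_1\subset\dots\subset Z_s$, and index the other objects of these rounds in the same way. The set $Z_s\setminus Z_j$ is $\theta$-closed in $F\setminus Z_j$. Let $\Pi_j$ be its projector from Corollary 4.3, on $c\setminus Z_j$.

Let $\mathcal W$ be the space of coefficients on those labels of the layers in $T$ that occur in $c\setminus Z_s$. For $w\in\mathcal W$ put $f_j(w)=\Pi_j\tilde Aw$ and $q_j(w)=\|f_j(w)\|^2$. The map $f_j$ is onto the range of $\Pi_j$. The number $q_j(w)$ is the least squared norm on $c\setminus Z_j$ attainable by adjusting the coefficients of cells inside $Z_s$. Hence

$$\zeta^2|w|^2\le q_j(w)\le(r+1)m|w|^2,\tag{4.4}$$

$$q_{j+1}(w)\le q_j(w)-\|\mathbf 1_{Y_j}f_j(w)\|^2,\qquad q_s(w)=q_j(w)-\|\mathbf 1_{Z_s}f_j(w)\|^2.\tag{4.5}$$

The subspace $\mathcal G=\{w:Q_1f_1(w)=0\}$ has codimension at most $\lambda$. On it, (4.2) gives $\|\mathbf 1_{Z_s}f_1(w)\|\le\delta_1\|f_1(w)\|$. Thus $q_s\ge(1-\delta_1^2)q_1\ge(1-\delta_1^2)q_j$ on $\mathcal G$, that is,

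$$\|\mathbf 1_{Z_s}f_j(w)\|\le\delta_1\|f_j(w)\|,\qquad w\in\mathcal G.\tag{4.6}$$

Let $j<s$. Since $Y_j\subset Z_s$, (4.2) gives $\|\mathbf 1_{Y_j}\Pi_j\|\ge2\delta_1$. Choose $w$ with $q_j(w)=1$ and $\|\mathbf 1_{Y_j}f_j(w)\|\ge2\delta_1$, and subtract its $q_j$-orthogonal projection onto $\mathcal G$. By (4.6), the result $w'$ satisfies $\|\mathbf 1_{Y_j}f_j(w')\|\ge\delta_1$, while $q_j(w')\le1$.

The quotient forms $\bar q_j$ on $\mathcal W/\mathcal G$ decrease with $j$, and (4.5) gives $\bar q_{j+1}(w')\le(1-\delta_1^2)\bar q_j(w')$. So their determinant drops by a factor $1-\delta_1^2$ at each step. By (4.4),

$$s\le s_0:=1+\lambda\delta_1^{-2}\log\big((r+1)m/\zeta^2\big).$$

This bound is moderate and independent of $\eta$ and $\eta'$.

*Conclusion.* At most $2^rs_0\eta|F|$ points are ever marked. So the choice $\eta=(2^{r+1}s_0\Gamma)^{-1}$ ensures $|Z|\le|F|/2$. There are at most $1+2^rs_0/\eta'$ rounds.

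After the last round, delete from $F\setminus Z$ the closure, taken in $F\setminus Z$, of the flagged cells. Use a threshold admissible for $\Lambda'$, and let $\Gamma'$ be its constant in Lemma 3.2. With $\eta'=1/(4\Gamma')$ this removes at most $|F|/4$ points. The remaining set is mixing, and Corollary 4.3 applies to each of its cells of order at most $t$. □

## 5 Estimation by Thresholding

### 5.1 Estimation at the Data Points

**Lemma 5.1** *For any fixed $\varepsilon>0$, in $m^\varepsilon|E|$ operations one finds orthonormal systems $\Psi_T\subset\mathcal H_E$, $T\subset[r]$, with each point in a moderate number of supports, such that w.h.p. the following holds. For every $w$ with $N$ nonzero entries there are $S_T\subset\Psi_T$ with $|S_T|\le m^\varepsilon N$ and*

$$\|\tilde Aw\|^2\le C\sum_T\sum_{\psi\in S_T}\langle\tilde Aw,\psi\rangle^2.$$

**Proof:** Applying Theorem 4.5 with $\varepsilon/3$ repeatedly, we partition $E$ into $O(m^{\varepsilon/3}\log m)$ sets $F$. Let $\Psi_T$ be the union of their systems $\Psi_{T,c}$.

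On one set $F$, let $Z_i$ be the closure, with admissible $\theta$, of the $\{i\}$-cells on which $w$ is nonzero. Then $|Z_i|\le\Gamma ND_{\{i\}}$, so $Z_i$ contains at most $\Gamma\kappa N$ of the $\{i\}$-cells. Hence there are at most $\Gamma\kappa N$ full $T$-cells for each nonempty $T$.

The restriction $f$ of $\tilde Aw$ to $F$ lies in $\sum_iV_i^\circ$. By Lemmas 4.2 and 4.4,

$$f=\sum_TR_T^\circ f=\sum_TR_T\chi_TQ_Tf+O(\delta)\|f\|.$$

Thus $\|f\|^2\le C\sum_T\|\chi_TQ_Tf\|^2$. Let $S_T$ consist of the atoms of the full cells, and sum over the sets $F$. □

The next theorem is a fixed design result. It applies to every matrix with entries in $[-1,1]$ and boundedly many nonzero entries per row.

**Theorem 5.2** *Let $y=u+\xi$ on $E$, where $|u|\le B$ and the $\xi(x)$ are independent with $\mathbb Ee^{t\xi(x)}\le e^{t^2/2}$ for all $t$. Let $b\ge1$ be given. Suppose that some $w$ with at most $b$ nonzero entries, bounded by $B$, satisfies $\sum_{E}\min\{(u-Aw)^2,1\}\le b$. Then, for any fixed $\varepsilon>0$, in $m^\varepsilon|E|$ operations one finds $\hat u$ with $\|\hat u-u\|^2\le m^\varepsilon b$, w.h.p.*

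**Proof:** Put $u_0=0$. Given $u_j$ with $|u_j|\le B$, add two layers. In the first, each point has its own label and weight one. The second has a single label and weight $u_j/B$.

The first new layer corrects the at most $b$ points where $|u-Aw|>1$. So $h:=u-u_j$ is within $\sqrt b+1$ of a vector $\tilde Aw'$ of the enlarged system, where $w'$ has at most $3b$ nonzero entries. Apply Lemma 5.1 to this system with $\varepsilon/2$, and put $s=\lceil3m^{\varepsilon/2}b\rceil$. Writing $P[S]$ for the projector onto the span of $S$, there are sets $S_T^*\subset\Psi_T$ of size at most $s$ with

$$\|h\|^2\le C\sum_T\|P[S_T^*]h\|^2+Cb.\tag{5.1}$$

For each $T$, keep the $s$ coefficients of $y-u_j$ in $\Psi_T$ of largest modulus (all of them, if there are fewer), and round them to integers. Let $S_T$ be the set kept and $g_T$ the resulting vector. To obtain $u_{j+1}$, add the average of the $g_T$ to $u_j$, take the first component, and truncate to $[-B,B]$. We perform $L=C\log(mB)$ steps.

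Fix the internal random numbers of all steps. The earlier choices of sets and integers determine the current systems. W.h.p. $\|\xi\|\le m$, and then the integers are bounded by $m^2B$. So there are at most $\exp(CsL\log(mB))$ possible histories and choices of a current set $S$ of size at most $s$. For each of them, the usual net argument gives $\mathbb P\{\|P[S]\xi\|^2>C(s+t)\}\le e^{-t}$. Hence w.h.p. all these norms are at most $\nu$, where $\nu^2=Cs\log^2(mB)$.

On this event $\|P[S_T]h\|\ge\|P[S_T^*]h\|-2\nu$, and

$$\|h-g_T\|^2\le\|h\|^2-\|P[S_T]h\|^2+(\nu+\sqrt s)^2.$$

By convexity and (5.1),

$$\|u-u_{j+1}\|^2\le(1-1/C)\|u-u_j\|^2+C\nu^2.$$

After $L$ steps the squared error is at most $C\nu^2\le m^\varepsilon b$. □

### 5.2 From Values to Coefficients

The vector $\hat u$ is defined only on the data. To obtain a function, we fit coefficients to it on a set $F$ given by Theorem 4.5. The fit must tolerate a few points at which $Aw$ is very large.

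**Lemma 5.3** *Given $\hat u:F\to[-1,1]$ and $b\ge1$, one finds at moderate cost per point a vector $\hat w$ with the following property. Suppose $|\Omega|\le b$ and $\|\mathbf 1_{F\setminus\Omega}(\hat u-\tilde Aw)\|\le\tau$, where $\tau\ge1$. Then, on the labels occurring in $F$,*

$$\hat w-w=v+v',\qquad\|\mathbf 1_F\tilde Av\|\le C\tau,$$

*and the cells of the labels supporting $v'$ have total size at most a moderate multiple of $b$.*

**Proof:** Take $\theta$ admissible with $8^k\kappa$ in place of $\kappa$, and let $\Gamma$ be the corresponding closure constant. Let $F_j$ be $F$ minus the closure of the points marked so far. It is mixing, with flat interactions.

By Lemma 4.4(a), compute a least squares fit $\tilde Aw_j$ to $\hat u$ on $F_j$, up to an error of norm one. Let $e_j$ be the residual and $\Delta_j=\|e_j\|$. Mark the $\lceil16\Gamma b\rceil$ points where $|e_j|$ is largest (all points, if there are fewer), and repeat.

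Let $Z$ be the closure of $\Omega\cap F_j$ in $F_j$, so that $|Z|\le\Gamma b$. The norm of $e_j$ on $Z\cap F_{j+1}$ is then at most $\Delta_j/4$. The vector $f=\tilde A(w-w_j)$ has norm at most $\Delta_j+\tau$ on $F_j\setminus Z$. Use $\tilde Aw_j+\Pi f$, with $T=[r]$, as a competitor on $F_{j+1}$. It equals $\tilde Aw$ off $Z$, so (4.3) gives

$$\Delta_{j+1}\le\tau+\Delta_j/4+(\Delta_j+\tau)/4+1\le\Delta_j/2+3\tau.$$

For $j=\lceil\log_2m\rceil$ we get $\Delta_j\le7\tau$, and we return $\hat w=w_j$.

Now let $Z$ be the closure in $F$ of the union of $\Omega\cap F$ and the marked points. Its size is a moderate multiple of $b$. The vector $f=\tilde A(\hat w-w)$ has norm at most $8\tau$ on $F\setminus Z$. Define $v$ by $\tilde Av=\Pi f$ and apply (4.3). □

We next specify where $A\hat w$ will be used. Each atom has the form $\psi=\tilde Aw^\psi$. A point $x\in X$ is *accepted* if the following two conditions hold.

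**(A1)** Each label $\ell$ of $x$ occurs in $F$, and its numbers of occurrences in $F$ and $E$ satisfy $|F_\ell|\ge|E_\ell|\,|F|/(4r|E|)$.

**(A2)** For each nonempty $T$, the labels $\ell_i(x)$, $i\in T$, belong to the same $T$-cell $c$, and

$$\sum_{\psi\in\Psi_{T,c}}(Aw^\psi(x))^2\le2^{r+2}\lambda/|c|.$$

These conditions are tested in a moderate number of operations. Summing over labels shows that (A1) fails on at most a quarter of $F$. By Markov's inequality on each cell, the same is true of (A2). So at least half of $F$ is accepted.

### 5.3 The Learning Algorithm

**Algorithm:** *Put $n=\lfloor m^{1-3\varepsilon}\rfloor$ and $X'=X$, and repeat the following stage.*

- *Take $n$ new observations. If at most $m^{3\varepsilon}$ fall in $X'$, stop. Otherwise keep the labels occurring at least $m^{3\varepsilon}$ times among those in $X'$. In each layer, merge all other labels into one label with weight zero. Call the resulting system $A'$.*
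- *Take $n$ new observations, and let $E$ consist of those in $X'$. For the system $A'$, compute $F$ by Theorem 4.5, together with its atoms. Let $\mathcal R$ be the set of accepted points of $X'$.*
- *For each power of two $b\le m$, compute $\hat u$ by Theorem 5.2, truncate it to $[-1,1]$, and compute $\hat w$ by Lemma 5.3. On $\mathcal R$, define $f_b$ as the truncation of $A'\hat w$ to $[-1,1]$.*
- *Replace $X'$ by $X'\setminus\mathcal R$.*

*Put $f_b=0$ on the final set $X'$. Return the $f_b$ with the smallest empirical risk on $\lfloor m/2\rfloor$ unused observations.*

**Proof of Theorem 2.1:** *The number of stages.* Consider one stage and put $\nu=n\rho_X(X')$. By Chernoff's bound, the following hold w.h.p. If the algorithm stops, then $\nu\le2m^{3\varepsilon}$. If it continues, then $\nu\ge m^{3\varepsilon}/2$, and each batch has between $\nu/2$ and $2\nu$ points in $X'$. In that case $A'$ has at most $C\nu m^{-3\varepsilon}$ labels.

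Condition on the first batch. The acceptance rule attaches to each label a flag and, for each $T$, a cell number and a vector in $\mathbb R^\lambda$. These are $p\le C\lambda\nu m^{-3\varepsilon}$ real parameters. Acceptance of a given point is decided by the signs of boundedly many polynomials of degree at most two in them.

We use two standard facts. First, $s$ such polynomials have at most $(Cs)^p$ sign patterns (Warren's bound, see [14]). Second, if a family of sets has at most $\mathcal N$ traces on any $2n$ points, then with probability $1-e^{-t}$ each of its members $\mathcal R$ contains at most $2n\rho_X(\mathcal R)+C(1+t+\log\mathcal N)$ of $n$ sample points [7, §5]. Hence w.h.p.

$$m^{-\varepsilon}\nu/4\le|F|/2\le2n\rho_X(\mathcal R)+C(p\log m+\log^2m).$$

The last term is negligible compared with the left side, so $\rho_X(\mathcal R)\ge m^{-\varepsilon}\rho_X(X')/16$. There are therefore at most $m^{2\varepsilon}$ stages, and they use fewer than $m/2$ observations. An evaluation costs $O(m^{3\varepsilon})$ operations, and the construction costs $O(m^{1+3\varepsilon})$.

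*The error on one region.* Fix $w$ with at most $N\le m$ nonzero entries bounded by $B$, and put $e=\int\min\{(f_\rho-Aw)^2,1\}\,d\rho_X$. W.h.p. each merged label in the support of $w$ has mass at most $2m^{3\varepsilon}/n$ in $X'$. Restricting $w$ to the labels kept, we obtain

$$n\int_{X'}\min\{(f_\rho-A'w)^2,1\}\,d\rho_X\le b_0:=ne+2Nm^{3\varepsilon}.\tag{5.2}$$

W.h.p. the sum of the same integrand over $E$ is at most $3b_0$. We may assume $6b_0\le m$, since otherwise the bound we seek is trivial. Choose a power of two $b\in[3b_0,6b_0)$.

Conditionally on the data points, Theorem 5.2 applies to $u=f_\rho|_E$, by Hoeffding's lemma. Lemma 5.3 then applies with $\Omega=\{x\in F:|f_\rho-A'w|>1\}$ and $\tau^2=Cm^\varepsilon b$. It gives $\hat w-w=v+v'$.

W.h.p. every label $\ell$ occurring in $E$ has mass at most $|E_\ell|\log^2m/n$ in $X'$. By (A1),

$$n\rho_X\{x\in\mathcal R:x\text{ has label }\ell\}\le m^{2\varepsilon}|F_\ell|.\tag{5.3}$$

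In particular, $A'v'$ vanishes on $\mathcal R$ outside a set of mass at most $m^{3\varepsilon}b/n$.

To bound $A'v$, note that $\sum_TQ_TR_T$ maps $U_{[r]}$ into itself and is within $1/2$ of the identity there. Inverting it, we can write the lift of $v$ on $F$ as $\sum_Tf_T$, with $f_T$ in the range of $Q_T$ and $\|f_T\|\le C\tau$. The lift is injective, so

$$v=\sum_T\sum_c\sum_{\psi\in\Psi_{T,c}}\langle f_T,\psi\rangle w^\psi.$$

This is an identity between coefficients, and so it can be evaluated at new points. If $x$ is accepted and $c_T(x)$ denotes its $T$-cell, (A2) and the Cauchy–Schwarz inequality give

$$(A'v(x))^2\le C\lambda\sum_T\frac{\|\mathbf 1_{c_T(x)}f_T\|^2}{|c_T(x)|}.$$

By (5.3), the accepted points with $c_T(x)=c$ have mass at most $m^{2\varepsilon}|c|/n$. Hence $n\int_{\mathcal R}(A'v)^2d\rho_X\le C\lambda m^{2\varepsilon}\tau^2$.

On $\mathcal R$ we have

$$(f_\rho-f_b)^2\le8\min\{(f_\rho-A'w)^2,1\}+8\min\{(A'v+A'v')^2,1\}.$$

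Together with (5.2), these bounds give $\int_{\mathcal R}(f_\rho-f_b)^2d\rho_X\le Cm^{4\varepsilon}b/n$.

*Conclusion.* The same $b$ serves in all stages. Summing over the stages and adding the final set $X'$, we find

$$\|f_\rho-f_b\|^2_{L_2(\rho_X)}\le Cm^{12\varepsilon}(e+N/m).$$

The excess loss of each candidate is bounded, and its variance is at most a constant times its mean. By Bernstein's inequality, the selected candidate has, w.h.p., at most three times the smallest squared error plus $C\log^2m/m$. Choose $(N,w)$ within a factor two of the infimum, and replace $\varepsilon$ by $\varepsilon/12$. □

### 5.4 Boxes and Streaming Data

**Proof of Theorem 1.1:** In each coordinate, the values of the first $\lfloor m/2\rfloor$ observations divide $[0,1]$ into at most $m+1$ elementary intervals, namely these values and the gaps between them. W.h.p. every gap has marginal mass at most $\log^2m/m$.

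Let $g\in\Sigma_N(B)$, where we may assume $N\le m$. Shrink each side of each box to the union of the elementary intervals it contains. This changes $g$ on a set of mass at most $2dN\log^2m/m$, and so increases the integral in Theorem 2.1 by at most that amount.

Arrange the elementary intervals of each coordinate, in order, as the leaves of a tree with branching number $q=\lceil m^\varepsilon\rceil$ and depth $L=\lceil1/\varepsilon\rceil+1$. Each shrunken side is a disjoint union of at most $2qL$ nodes.

Introduce one layer for each monomial of degree at most $K$ and each choice of a level in each of the $d$ trees. The weight is the monomial, and the label of $x$ is the product of the nodes containing $x$ at these levels. There are $r=(L+1)^d\binom{K+d}{d}$ layers, a number independent of $m$. The shrunken function is $Aw$, where $w$ has at most $N(2qL)^d\binom{K+d}{d}$ nonzero entries, each bounded by $NB$.

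Apply Theorem 2.1 to the other half of the data, with $a+1$ in place of $a$. After replacing $\varepsilon$ by $\varepsilon/(d+1)$, we obtain (1.1) and the costs of construction and evaluation.

On a stream, build the estimator for the first $2^j$ observations while the next $2^j$ arrive, spreading the work evenly. Each arrival then costs $O(m^\varepsilon)$ operations. The last completed estimator uses at least $m/4$ observations. It therefore satisfies (1.1) with other constants, once $a$ is increased by one more. □

## 6 Open Problems

The proof loses a power $m^\varepsilon$, first of all in Proposition 3.1. We do not know whether the factors $m^\varepsilon$ in Theorem 1.1 can be replaced by powers of $\log m$. The moderate quantities also grow very quickly with $r$, so the theorem is a statement about asymptotic complexity and does not yet give a practical method.

The coefficient bound $B$ enters the estimates only through $\log B$, chiefly in the determinant argument of §4.4. It would be of interest to remove it. Finally, the online scheme stores all observations, and we do not know whether memory of order $Nm^\varepsilon$ suffices.

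## References

[1] Andersen, R., and Y. Peres (2009), *Finding sparse cuts locally using evolving sets*, Proc. 41st ACM STOC.

[2] Arora, S., B. Barak, and D. Steurer (2015), *Subexponential algorithms for unique games and related problems*, J. ACM **62**.

[3] Axelsson, O., and G. Lindskog (1986), *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math. **48**.

[4] Barron, A., A. Cohen, W. Dahmen, and R. DeVore (2008), *Approximation and learning by greedy algorithms*, Ann. Statist. **36**.

[5] Binev, P., A. Cohen, W. Dahmen, and R. DeVore (2006), *Universal piecewise polynomial estimators for machine learning*, preprint.

[6] Binev, P., A. Cohen, W. Dahmen, R. DeVore, and V. Temlyakov (2005), *Universal algorithms for learning theory, Part I: piecewise constant functions*, J. Mach. Learn. Res. **6**.

[7] Boucheron, S., O. Bousquet, and G. Lugosi (2005), *Theory of classification: a survey of some recent advances*, ESAIM Probab. Stat. **9**.

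[8] Buhai, R.-D., J. Ding, and S. Tiegel (2024), *Computational-statistical gaps for improper learning in sparse linear regression*, arXiv:2402.14103.

[9] Chandrasekaran, G., R. Meka, and K. Stavropoulos (2025), *Sparse linear regression is easy on random supports*, arXiv:2511.06211.

[10] Chatterjee, S., and S. Goswami (2021), *Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees*, Ann. Statist. **49**.

[11] Dunagan, J., and S. Vempala (2004), *Optimal outlier removal in high-dimensional spaces*, J. Comput. System Sci. **68**.

[12] Fang, B., A. Guntuboyina, and B. Sen (2021), *Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation*, Ann. Statist. **49**.

[13] Feshchenko, I. (2013), *On the closedness of the sum of ranges of operators $A_k$ with almost compact products $A_i^*A_j$*, arXiv:1307.1611.

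[14] Goldberg, P., and M. Jerrum (1995), *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Machine Learning **18**.

[15] Halko, N., P.-G. Martinsson, and J. Tropp (2011), *Finding structure with randomness*, SIAM Review **53**.

[16] Kelner, J., F. Koehler, R. Meka, and D. Rohatgi (2021), *On the power of preconditioning in sparse linear regression*, arXiv:2106.09207.

[17] Kelner, J., F. Koehler, R. Meka, and D. Rohatgi (2023), *Feature adaptation for sparse linear regression*, arXiv:2305.16892.

[18] Kyng, R., and P. Zhang (2017), *Hardness results for structured linear systems*, Proc. 58th IEEE FOCS.

[19] Morris, B., and Y. Peres (2005), *Evolving sets, mixing and heat kernel bounds*, Probab. Theory Related Fields **133**.

[20] Zhang, Y., M. Wainwright, and M. Jordan (2014), *Lower bounds on the performance of polynomial-time algorithms for sparse linear regression*, arXiv:1402.1918.
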